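# Dropping the Hessian in Compositional AUC Training: Global Convergence at Every Inner Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional training minimizes an AUC loss evaluated after one gradient step on the cross-entropy (CE) loss. Its analysis uses the Hessian of the CE loss and guarantees a stationary point. Its implementations drop the Hessian, which is regarded as trading accuracy for speed. We show that the cheaper algorithm can be the stronger one. If the AUC loss is convex in the parameters, the stochastic algorithm without the Hessian reaches the **global minimum** of the compositional objective at rate $O(1/\sqrt T)$. This holds for **every inner step size**, although the objective can have spurious local minima, and it extends to wide networks in the lazy regime. We construct objectives on which the Hessian-free method needs a dimension-free number of steps, while every algorithm that queries only the objective and its exact derivatives needs exponentially many. We also prove a converse. Among bounded analytic inner updates, once the step is large enough to destroy monotonicity, dropping the Jacobian works for all convex outer losses if and only if the update is a gradient.

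## 1 Introduction

Yuan et al. (2022) proposed to train classifiers on imbalanced data by minimizing
$$L_{\rm AUC}\big(w-\alpha\nabla L_{\rm AVG}(w)\big),\tag{1}$$
where $L_{\rm AUC}$ is an AUC loss and $L_{\rm AVG}$ is the averaged CE loss. They proved that their algorithm, PDSCA, finds a stationary point. The gradient of (1) contains the factor $I-\alpha\nabla^2L_{\rm AVG}(w)$, which their experiments replace by the identity. The gap between theory and implementation persists: a recent study makes the same replacement and notes that its guarantees no longer apply directly (arXiv:2612.50714).

The usual defense of this replacement is that the factor is close to the identity. The defense fails when the curvature of the CE loss exceeds $1/\alpha$. The factor then has a negative eigenvalue, and the approximate gradient can point uphill. But in the same regime the inner map folds the parameter space onto itself, and the folds create local minima that the AUC loss did not have. An algorithm may have to go uphill. This suggests a question:

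*Can dropping the Hessian make compositional training succeed where the exact gradient fails?*

It can, because of two features of (1): there is a single inner map, and that map is a gradient. Our contributions are as follows.

- **Global convergence.** For a convex outer loss, PDSCA without the Hessian has global optimality gap $O(1/\sqrt T)$ for every $\alpha$, with constant batch size (Theorem 1). The proof covers the moving average, the momentum and the projected dual update.
- **An exponential separation.** Without the Hessian, $O(1/\varepsilon)$ steps can suffice where exact derivatives of all orders require $e^{\Omega(d)}$ queries (Theorem 2). On a small logistic example, the exact gradient ends with AUC $0$ and the Hessian-free direction with AUC $1$.
- **A converse.** Apart from one boundary step size, we determine all bounded analytic inner updates whose Jacobian can be dropped (Theorem 3). In particular, the global guarantee is specific to one inner step.

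## 2 Related Work

**Compositional AUC maximization.** Yuan et al. (2022), Deng et al. (2024) and arXiv:2612.50714 treat (1) as a nonconvex compositional min-max problem. Their guarantees for it concern stationarity and use the Jacobian of the inner map. Under convexity of the outer loss, we obtain global optimality without that Jacobian.

**First-order approximations.** Dropping the Hessian goes back to first-order MAML (Finn et al., 2017). Fallah et al. (2020) prove stationarity up to an error floor for small $\alpha$. Likhosherstov et al. (2021) show that the method can stay far from stationarity. Both works average over tasks with different inner maps, which (1) does not do.

**Hidden convexity.** Global rates for a convex function of a nonlinear map are known when the map has a Lipschitz inverse (Fatkhullin et al., 2024) or is coordinatewise monotone (Chen et al., 2022). Our inner map need not be injective or monotone, and stationary points of our objective need not be optimal.

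**Potential functions.** Replacing a Jacobian by the identity is also called the straight-through estimator. Bai et al. (2019) and Ajanthan et al. (2021) relate it, for monotone forward maps, to dual averaging (Nesterov, 2009). Our computation (4) is the classical potential argument for that method, applied to a nonconvex potential. Integrability also plays a central role in the approachability strategies of Hart & Mas-Colell (2001). Our stochastic proof borrows moving-average tracking from Ghadimi et al. (2020) and a shifted iterate from heavy-ball analysis (Ghadimi et al., 2015). We know of no earlier versions of Theorems 2 and 3.

## 3 Compositional Training without the Hessian

**Notations.** The data are $(x_i,y_i)_{i\le n}$ with $y_i=\pm1$, and $p\in(0,1)$ is the fraction of positives. A model with weights $w\in\mathbb R^d$ gives scores $s_i(w)$, and
$$L_{\rm AVG}(w)=\frac1n\sum_i\log\big(1+e^{-y_is_i(w)}\big).$$
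An extra argument $\mathcal S$ replaces an average over the data by an average over the mini-batch $\mathcal S$. We write $\Pi_\Omega$ for projection onto $\Omega$ and $Dh$ for the Jacobian of $h$.

**AUC losses.** Let $\bar w=(w,a,b)$, let $c$ be the margin, and put $\lambda=2p(1-p)$. The min-max AUC objective is $\Phi(\bar w,\theta)=g_1(\bar w)+\theta g_2(\bar w)-\frac\lambda2\theta^2$, where
$$g_1=\frac1n\sum_i\Big[(1-p)(s_i-a)^2\,\mathbb I_{y_i=1}+p(s_i-b)^2\,\mathbb I_{y_i=-1}\Big],$$
$$g_2=\lambda c+\frac2n\sum_i\Big[p\,s_i\,\mathbb I_{y_i=-1}-(1-p)s_i\,\mathbb I_{y_i=1}\Big].$$
The dual domain is $\Omega=\mathbb R$ for the square loss and $\Omega=[0,\theta_{\max}]$ for the margin loss. Define
$$f(u)=\max_{\theta\in\Omega}\Phi(u,\theta),\qquad h(\bar w)=\big(w-\alpha\nabla L_{\rm AVG}(w),a,b\big),\qquad F=f\circ h.$$
Minimizing $F$ over $a,b$ gives (1). If the scores are affine in $w$, then $f$ is convex, but $F$ need not be.

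### 3.1 A potential that sees through the folds

In continuous time, training without the Hessian is the flow
$$\dot{\bar w}=-\nabla f(h(\bar w)).\tag{2}$$
Let $u^*$ minimize $f$, put $f_*=f(u^*)$, and define
$$\Psi(\bar w)=\tfrac12\|\bar w-u^*\|^2-\alpha L_{\rm AVG}(w).\tag{3}$$
Then $\nabla\Psi=h-u^*$. If $f$ is convex, it follows that along (2)
$$\frac{d}{dt}\Psi(\bar w)=-\big\langle h(\bar w)-u^*,\nabla f(h(\bar w))\big\rangle\le-\big(F(\bar w)-f_*\big).\tag{4}$$

Convexity of $\Psi$ plays no role here. We only need $\Psi$ to be bounded below. If $L_{\rm AVG}$ is $B$-Lipschitz, as it is for affine scores, then
$$\Psi(\bar w_0)-\inf\Psi\le\tfrac12\big(\|\bar w_0-u^*\|+\alpha B\big)^2.\tag{5}$$
So the optimality gap is integrable in time for every $\alpha$. The objective $F$ may rise along the way, while $\Psi$ keeps falling.

### 3.2 The stochastic algorithm

Algorithm 1 is PDSCA with the Jacobian replaced by the identity and with the non-adaptive step used in the experiments of Yuan et al. In their notation, $\beta_0=\beta_1=\beta$, $\eta_1=\kappa\beta$ and $\eta_2=\beta/\lambda$.

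> **Algorithm 1** (Hessian-free PDSCA). Choose $\bar w_0$, $u_0$ and $\theta_0\in\Omega$, and set $z_0=0$. For $t=0,\dots,T-1$:
>
> 1. Draw mini-batches $\mathcal S_1,\mathcal S_2$ independently of the past.
> 2. $u_{t+1}=(1-\beta)u_t+\beta\,h(\bar w_t;\mathcal S_1)$
> 3. $z_{t+1}=(1-\beta)z_t+\beta\,\nabla_u\Phi(u_{t+1},\theta_t;\mathcal S_2)$
> 4. $\bar w_{t+1}=\bar w_t-\kappa\beta z_{t+1}$
> 5. $\theta_{t+1}=\Pi_\Omega\big[\theta_t+\frac\beta\lambda\,\partial_\theta\Phi(u_{t+1},\theta_t;\mathcal S_1\cup\mathcal S_2)\big]$

**Theorem 1.** *Let the scores be affine in $w$, and sample the mini-batches uniformly. For every training set and every $\alpha>0$ there are constants $\kappa,K>0$ such that, from any initialization, Algorithm 1 with $\beta=1/\sqrt{KT}$ satisfies*
$$\mathbb E\Big[\frac1T\sum_{t=0}^{T-1}F(\bar w_t)\Big]-\inf F=O\Big(\frac1{\sqrt T}\Big).$$

**Remark.** Appendix A proves a more general statement, Theorem 4. It allows a nonconvex inner loss and a star-convex outer objective, and its constants are dimension-free. It needs no Lipschitz Hessian and no independence between $\mathcal S_1$ and $\mathcal S_2$. In that generality the exponent $1/2$ is optimal.

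The result transfers to the lazy regime of wide networks (Chizat et al., 2019; Liu et al., 2020).

**Corollary 1.** *Fix the training set and any $\alpha>0$. Consider $C^2$ networks indexed by their width $m$. Suppose that, uniformly in $m$, the initial scores and score gradients are bounded and the Gram matrix of these gradients has smallest eigenvalue bounded away from zero. Suppose also that $\|\nabla^2s_i\|\to0$ as $m\to\infty$, uniformly on each ball of fixed radius around $w_0$. Start from $a_0=b_0=\theta_0=0$ and $u_0=\bar w_0$. Then, with $\kappa$ and $K$ independent of $m$,*
$$\limsup_{m\to\infty}\ \mathbb E\Big[\frac1T\sum_{t<T}F(\bar w_t)\Big]=O(1/\sqrt T).$$

## 4 Comparison with the Exact Gradient

**A logistic example.** Take $s_i=wx_i$, with one positive example at $x=20$ and 99 negatives at $x=10$. Let $\alpha=0.1$, $c=1$ and $\Omega=\mathbb R$, and eliminate $a,b$. Writing $\operatorname{sig}$ for the sigmoid,
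$$L_{\rm AUC}(u)=p(1-p)(1-10u)^2,\qquad h(w)=w+0.02\operatorname{sig}(-20w)-0.99\operatorname{sig}(10w).$$
We have $h(w)<0$ for all $w\le0$. This is immediate for $w\le-0.02$, and otherwise follows from $\operatorname{sig}(10w)>0.4$. Also $h'(0)=-1.575$.

Hence the exact gradient flow from $w=0$ moves left, and $w$ and $h(w)$ stay negative forever. Both models have **AUC 0**. The Hessian-free flow moves right and converges to the first point with $h(w)=0.1$. There the loss is zero, and both models have **AUC 1**.

**An exponential separation.** In high dimension, neither restarts nor higher derivatives can repair the exact gradient.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $d$, every $\alpha>0$ and every unit vector $v\in\mathbb R^d$, there is a smooth inner loss $L_v$ with $\|\alpha\nabla L_v\|\le C$ and $\|\alpha\nabla^2L_v\|\le C$ such that $h_v=\mathrm{id}-\alpha\nabla L_v$ and $F_v=\frac12\|h_v\|^2$ satisfy*
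$$F_v(v)=0,\qquad F_v(w)=\tfrac12\big(1+\|w\|^2\big)\quad\text{whenever }\|w-v\|>\tfrac12.$$
*Moreover:*

1. *Consider any randomized algorithm whose only access to the instance is to query $F_v$ and its derivatives of all orders at $N$ points. For some $v$, it outputs a point with $F_v<\frac12$ with probability at most $(N+1)e^{-3d/8}$.*
2. *For every $v$, the Hessian-free iteration $w_{t+1}=w_t-\eta h_v(w_t)$ from $w_0=0$, with an absolute constant $\eta$, has $\min_{t<T}F_v(w_t)\le C/T$.*

Outside one small ball, the objective is exactly a quadratic bowl centered at the wrong point. Multiplying by the Jacobian erases all information about $v$ from the update. The proof is in Appendix B.

### 4.1 Which inner updates allow the Jacobian to be dropped?

We now replace the CE gradient by a general bounded vector field $V$ on $\mathbb R^d$, so that $h(w,a,b)=(w-\alpha V(w),a,b)$. Call $h$ **safe** if every solution of (2) satisfies $F(\bar w(t))\to f_*$, for every convex $f:\mathbb R^{d+2}\to\mathbb R$ that has a Lipschitz gradient and a minimizer. Let
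$$\Lambda=\sup_{w}\ \sup_{\|x\|=1}x^\top DV(w)\,x.$$
The map $h$ is monotone exactly when $\alpha\Lambda\le1$.

**Theorem 3.** *Let $V$ be bounded and real analytic, and let $\alpha\Lambda\ne1$. Then $h$ is safe if and only if $\alpha\Lambda<1$ or $V$ is a gradient.*

*When $h$ is not safe, there are a convex $f$ as above, a number $\varepsilon>0$ and a nonempty open set of initial points from which $F\ge\min F+\varepsilon$ forever. This holds for the flow (2) and for its Euler discretization with any sufficiently small step.*

Yuan et al. tune the number $k$ of inner CE steps in $\{1,2,3\}$. For linear scores, let $L=\lambda_{\max}\big(\frac1{4n}\sum_ix_ix_i^\top\big)$, the smoothness constant of $L_{\rm AVG}$.

**Corollary 2.** *Fix $n,d\ge2$, the labels and $\alpha>0$, and let $s_i=w^\top x_i$. For almost every choice of features with $\alpha L>1$, the map given by $k$ inner CE steps is safe if and only if $k=1$.*

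Both proofs are in Appendix C.

## 5 Conclusions

For a convex AUC loss and one inner step, dropping the Hessian turns a local method into a global one, and the gain can be exponential. Beyond the monotone regime, this happens precisely because the inner step is a gradient.

The results have limits. They concern the adapted model $h(\bar w)$, as the objective does, and they do not cover general networks outside the lazy regime. The inner loss in Theorem 2 and the outer loss in Theorem 3 are constructed functions, and we do not claim that they arise from a data set. The boundary case $\alpha\Lambda=1$ for non-gradient fields is left open.

## References

- Ajanthan, Gupta, Torr, Hartley, Dokania. Mirror descent view for neural network quantization. AISTATS, 2021.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
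- Bai, Wang, Liberty. ProxQuant: Quantized neural networks via proximal operators. ICLR, 2019.
- Chen, He, Hu, Ye. Efficient algorithms for a class of stochastic hidden convex optimization and its applications in network revenue management. arXiv:2205.01774, 2022.
- Chizat, Oyallon, Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- Deng, Qiao, Mahdavi. Stochastic compositional minimax optimization with provable convergence guarantees. arXiv:2408.12505, 2024.
- Fallah, Mokhtari, Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. AISTATS, 2020.
- Fatkhullin, He, Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.
- Finn, Abbeel, Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.
- E. Ghadimi, Feyzmahdavian, Johansson. Global convergence of the heavy-ball method for convex optimization. ECC, 2015.
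- S. Ghadimi, Ruszczyński, Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM J. Optim.*, 2020.
- Hart, Mas-Colell. A general class of adaptive strategies. *J. Econ. Theory*, 2001.
- Likhosherstov, Song, Choromanski, Davis, Weller. Debiasing a first-order heuristic for approximate bi-level optimization. ICML, 2021.
- Liu, Zhu, Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
- Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.*, 2009.
- Yuan, Guo, Chawla, Yang. Compositional training for end-to-end deep AUC maximization. ICLR, 2022.
- *Component complexity of proximal descent-ascent for stochastic compositional minimax optimization.* arXiv:2612.50714.

## A Proof of Theorem 1

In this appendix we write $w$ for $\bar w$. The functions $L_{\rm AVG},g_1,g_2$ are arbitrary differentiable functions, and $\Omega$ is a closed interval. The maximizer of $\Phi(u,\cdot)$ is $\pi(u)=\Pi_\Omega[g_2(u)/\lambda]$.

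**Assumption 1.** *The function $f$ has a minimizer $u^*$, the mini-batch estimates are unbiased at each fixed point, and:*

- *(a) $h$ is $M$-Lipschitz and $\mathbb E\|h(w;\mathcal S_1)-h(w)\|^2\le\sigma^2$.*
- *(b) For $\mathcal S=\mathcal S_2$ and $\mathcal S=\mathcal S_1\cup\mathcal S_2$, the map $\nabla\Phi(\cdot,\cdot;\mathcal S)$ is $M$-Lipschitz in $(u,\theta)\in\mathbb R^{d+2}\times\Omega$, and $\mathbb E\|\nabla\Phi(u^*,\pi(u^*);\mathcal S)\|^2\le\sigma^2$.*
- *(c) $\langle\nabla_u\Phi(u,\theta),u-u^*\rangle\ge\Phi(u,\theta)-\Phi(u^*,\theta)$ for all $u$ and all $\theta\in\Omega$.*
- *(d) The potential $\Psi$ in (3) is bounded below.*

For affine scores, $f$ is nonnegative and quadratic on each of finitely many polyhedra, so it attains its minimum. The logistic loss is smooth and Lipschitz, which gives (a) and (d). The function $\Phi$ is quadratic and is convex in $u$, which gives (b) and (c). Since $F\ge f_*$, Theorem 1 follows from the next theorem.

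Below, $C,C_1,C_2,K\ge1$ denote constants bounded by polynomials in $M,\sigma,1/\lambda$, and $C$ may change from line to line. We shift $\Psi$ so that $\inf\Psi=0$.

**Theorem 4.** *Under Assumption 1 there are $\kappa\in[1/C,1]$ and $K$ such that Algorithm 1 with $\beta=1/\sqrt{KT}$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E\big[F(w_t)-f_*\big]\le\frac{C}{\sqrt T}\Big(1+\Psi(w_0)+\|u_0-h(w_0)\|^2+|\theta_0-\pi(h(w_0))|^2\Big).$$

Fix an iteration $t$ and omit its index. A superscript $+$ denotes the next iterate, and $\mathbb E_t$ conditions on the past. Put
$$y=w-\kappa z,\qquad e=h(w)-u,\qquad \bar\theta=\pi(h(w)),\qquad\delta=\theta-\bar\theta,$$
$$G=\nabla_u\Phi(u,\theta),\qquad H=\partial_\theta\Phi(u,\theta),\qquad\gamma=\big(F(w)-f_*+\tfrac\lambda2\delta^2\big)^{1/2},$$
$$N=1+\|h(w)-u^*\|+\|e\|+\|z\|+|\delta|.$$
By (b), $g_2$ is $M$-Lipschitz, so $\pi$ is $(M/\lambda)$-Lipschitz. We need two lemmas.

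**Lemma 1.** *For $\beta,\kappa\in(0,1]$,*
$$\begin{aligned}
\mathbb E_t\Psi(y^+)/\kappa&\le\Psi(y)/\kappa-\beta\langle h(y)-u^*,G\rangle+C\beta^2N^2,\\
\tfrac\lambda2\mathbb E_t(\delta^+)^2&\le\tfrac\lambda2\delta^2+\beta\delta H+\beta M^2\kappa|\delta|\|z\|+C\beta^2N^2,\\
\mathbb E_t\|e^+\|^2&\le(1-\beta)\|e\|^2+\beta M^2\kappa^2\|z\|^2+C\beta^2N^2,\\
\mathbb E_t\|z^+\|^2&\le(1-\beta)\|z\|^2+\beta\|G\|^2+C\beta^2N^2.
\end{aligned}$$

*Proof.* Write $X=O(r)$ if $(\mathbb E_t\|X\|^2)^{1/2}\le Cr$. Let
$$\xi=h(w;\mathcal S_1)-h(w),\qquad\hat G=\nabla_u\Phi(u,\theta;\mathcal S_2),\qquad\hat H=\partial_\theta\Phi(u,\theta;\mathcal S_1\cup\mathcal S_2).$$
Their conditional means are $0$, $G$ and $H$. Since $\|u-u^*\|+|\theta-\pi(u^*)|\le CN$, all three are $O(N)$ by (a) and (b).

Now $u^+-u=\beta(e+\xi)=O(\beta N)$. By (b), the estimates in steps 3 and 5 therefore differ from $\hat G$ and $\hat H$ by $O(\beta N)$. Hence
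$$z^+=z+\beta(\hat G-z)+O(\beta^2N),\qquad w^+=w-\kappa\beta z+O(\kappa\beta^2N),$$
and so $y^+=y-\kappa\beta\hat G+O(\kappa\beta^2N)$.

The gradient $\nabla\Psi=h-u^*$ is $M$-Lipschitz and has norm at most $CN$ at $y$. The descent lemma gives the first inequality. Squaring the formula for $z^+$ and using $2\langle z,G-z\rangle\le\|G\|^2-\|z\|^2$ gives the fourth.

Projection is nonexpansive and $\bar\theta\in\Omega$, so
$$|\delta^+|\le\big|\delta+\tfrac\beta\lambda\hat H\big|+\tfrac{M^2}\lambda\kappa\beta\|z\|+O(\beta^2N).$$
The Lipschitz bound on $h$ gives
$$\|e^+\|\le\|(1-\beta)e-\beta\xi\|+M\kappa\beta\|z\|+O(\beta^2N).$$
Square both bounds and take expectations. The first yields the second inequality. The other yields the third, after using $2M\kappa\|e\|\|z\|\le\|e\|^2+M^2\kappa^2\|z\|^2$. ∎

**Lemma 2.** *With $C_1,C_2$ independent of $\kappa$, we have $\|G\|^2\le C_2(\gamma^2+\|e\|^2)$ and*
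$$-\langle h(y)-u^*,G\rangle+\delta H+M^2\kappa|\delta|\|z\|\le-\tfrac34\gamma^2+C_1\big(\|e\|^2+\kappa^2\|z\|^2\big).$$

*Proof.* The gradient $\nabla f(u)=\nabla_u\Phi(u,\pi(u))$ is Lipschitz with constant $L_f=M+M^2/\lambda$. Thus
$$\|\nabla f(h(w))\|^2\le2L_f\big(F(w)-f_*\big)\le2L_f\gamma^2.$$
Also $\|G-\nabla f(h(w))\|\le M(\|e\|+|\delta|)$ and $|\delta|\le C\gamma$. This proves the first claim.

Assumption (c), the quadratic dependence of $\Phi$ on $\theta$, and smoothness give, respectively,
$$\begin{aligned}
-\langle u-u^*,G\rangle&\le f_*-\Phi(u,\theta),\\
\delta H&=\Phi(u,\theta)-\Phi(u,\bar\theta)-\tfrac\lambda2\delta^2,\\
-\Phi(u,\bar\theta)&\le-F(w)+\|\nabla f(h(w))\|\,\|e\|+\tfrac M2\|e\|^2.
\end{aligned}$$
Together these imply
$$-\langle u-u^*,G\rangle+\delta H\le-\gamma^2+C\|e\|(\gamma+\|e\|).$$
Since $\|h(y)-u\|\le\|e\|+M\kappa\|z\|$, the left side of the second claim is at most
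$$-\gamma^2+C(\|e\|+\kappa\|z\|)(\gamma+\|e\|).$$
Young's inequality finishes the proof. ∎

*Proof of Theorem 4.* Set $\kappa^{-2}=4C_2\big(C_1+(C_1+1)M^2\big)$ and
$$E=1+\frac{\Psi(y)}\kappa+\frac\lambda2\delta^2+(C_1+1)\|e\|^2+\frac{\|z\|^2}{4C_2}.$$
Add the inequalities of Lemma 1 with these weights and apply Lemma 2. Among the terms of order $\beta$, the coefficient of $\gamma^2$ is $-\frac12$, that of $\|e\|^2$ is $-\frac34$, and that of $\|z\|^2$ is $0$. Hence
$$\mathbb E_tE^+\le E-\tfrac\beta2\gamma^2+C\beta^2N^2.$$

Because $\Psi\ge0$ has an $M$-Lipschitz gradient, $\|h(y)-u^*\|^2\le2M\Psi(y)$. With $\|h(w)-h(y)\|\le M\|z\|$, this gives $N^2\le CE$. So for some $K$,
$$\mathbb E_tE_{t+1}\le(1+K\beta^2)E_t-\tfrac\beta2\big(F(w_t)-f_*\big).$$
Take $K\beta^2=1/T$, divide by $(1+1/T)^{t+1}\le3$, and sum over $t<T$. We obtain
$$\frac1T\sum_{t<T}\mathbb E\big[F(w_t)-f_*\big]\le\frac{6\sqrt K\,E_0}{\sqrt T}.$$
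Since $z_0=0$, we have $y_0=w_0$, and the claim follows. ∎

**Optimality of the exponent.** Let $\psi$ be any $M$-smooth function that is bounded below. Take $g_1=\frac12\|u\|^2$, $g_2=0$ and $\alpha L_{\rm AVG}=\frac12\|w\|^2-\psi$. Then Assumption 1 holds for any unbiased gradient oracle of bounded variance, and $F=\frac12\|\nabla\psi\|^2$. Arjevani et al. (2023) prove that, in sufficiently high dimension and with smoothness, variance and initial gap fixed, reaching $\mathbb E\|\nabla\psi\|\le\epsilon$ requires $\Omega(\epsilon^{-4})$ stochastic gradients. So no stochastic first-order method has a dimension-free rate $o(T^{-1/2})$ under Assumption 1.

*Proof of Corollary 1.* Linearize the scores at $w_0$. By the Gram bound, the linearized model can give score $c$ to all positives and $0$ to all negatives using weights at bounded distance from $w_0$. It therefore has $f_*=0$. By (5), Theorem 4 applies to it with constants independent of $m$.

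Fix $T$ and run both models on the same mini-batches. One iteration for the linearized model is a Lipschitz map of the state and moves the initial state a bounded distance, uniformly in $m$. Its first $T$ states thus stay within some radius $R_T$ of the initial state. On the ball of radius $R_T+1$, the Hessian hypothesis makes the two iteration maps, and the two objectives, differ by $o(1)$ uniformly. By induction on $t\le T$, the two runs and their objective values differ by $o(1)$. ∎

## B Proof of Theorem 2

We need a function whose gradient depends on $v$ while the norm of that gradient does not. We use the distance from $v$ in the metric $(1+\|w\|^2)\|dw\|^2$. This is the Agmon distance of a harmonic oscillator, and all the properties we need are verified below.

**Construction.** For $w\ne v$, let $A=\|w-v\|^2$ and $B=\|w+v\|^2$, and define
$$\mathcal D(w)=\min_{0<\tau<1}J(\tau,w),\qquad J=\frac A{4\tau}+\frac{\tau B}4+\operatorname{artanh}\tau.$$
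Put $\mathcal D(v)=0$. We have $J_{\tau\tau}\ge A/(2\tau^3)>0$, and $J\to\infty$ at both endpoints. So the minimizer $\tau=\tau(w)$ is unique and smooth. It satisfies
$$(1-\tau^2)\big(A/\tau^2-B\big)=4.\tag{6}$$
By the envelope theorem, $\nabla\mathcal D=\frac{w-v}{2\tau}+\frac{\tau(w+v)}2$. Compare this with $w=\frac{w-v}2+\frac{w+v}2$. The cross terms in the two squared norms agree, so (6) gives
$$\|\nabla\mathcal D\|^2-\|w\|^2=\tfrac14(1-\tau^2)\big(A/\tau^2-B\big)=1.\tag{7}$$

**Estimates.** Let $r=\|w-v\|$. Then $\mathcal D\ge\frac A{4\tau}+\tau\ge r$. For $r\le\frac12$, testing with $\tau=r$ gives $\mathcal D\le3r$.

Suppose $r\ge\frac1{12}$. Either $\tau\ge\frac12$, or (6) gives $r^2/\tau^2\le(r+2)^2+\frac{16}3$. In both cases $\tau\ge\tau_0$ for an absolute constant $\tau_0>0$.

Implicit differentiation gives
$$\nabla^2\mathcal D=\frac{1+\tau^2}{2\tau}I-\frac{J_{w\tau}J_{w\tau}^\top}{J_{\tau\tau}},\qquad J_{w\tau}=\frac{w+v}2-\frac{w-v}{2\tau^2}.$$
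By (6), $B\le A/\tau^2$, so $\|J_{w\tau}\|^2\le A/\tau^4$. Hence $\|\nabla^2\mathcal D\|\le2/\tau_0$.

Next put $q=(1-\tau^2)\|w\|$. Since $A-\tau^2B\ge(1-\tau^2)\|w\|^2-4\|w\|$, equation (6) gives $q^2-4q\le4$, so $q<5$. Therefore
$$\|\nabla\mathcal D-w\|=\frac{\|(1-\tau)^2w-(1-\tau^2)v\|}{2\tau}\le\frac3{\tau_0}.$$

**The inner loss.** Fix a smooth $\chi$ with $\chi=0$ on $[0,\frac14]$, $0\le\chi'\le1$, and $\chi'=1$ on $[\frac12,\infty)$. Set
$$\psi=\chi\circ\mathcal D,\qquad L_v=\big(\tfrac12\|w\|^2-\psi\big)/\alpha.$$
The function $\psi$ vanishes for $r\le\frac1{12}$, so it is smooth, and $h_v=\nabla\psi=\chi'(\mathcal D)\nabla\mathcal D$. The cutoff acts only where $r\le\frac12$, and there $\|w\|$ and $\|\nabla\mathcal D\|$ are bounded by (7). The estimates above thus give the stated bounds on $L_v$. The stated values of $F_v$ follow from (7).

**Claim 1.** Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Fix the algorithm's random seed and run it on $\frac12(1+\|w\|^2)$. This gives $N$ queries and one output, all independent of $v$.

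If $\|w-v\|\le\frac12$, then $\langle v,w/\|w\|\rangle\ge\sqrt3/2$. For fixed $w$, Hoeffding's inequality bounds the probability of this event by $e^{-3d/8}$. Outside an event of probability at most $(N+1)e^{-3d/8}$, the run on $F_v$ is therefore identical, and its output has $F_v\ge\frac12$. Averaging over seeds proves the claim.

**Claim 2.** The iteration is gradient descent on $\psi\ge0$, whose gradient has an absolute Lipschitz constant $M$. Also $\psi(0)\le J(\frac12,0)<2$. With $\eta=1/M$, the descent lemma gives $\psi(w_{t+1})\le\psi(w_t)-F_v(w_t)/M$. Thus $\sum_tF_v(w_t)\le2M$. ∎

## C Proof of Theorem 3

The field in (2) is locally Lipschitz and grows at most linearly, so solutions exist for all $t\ge0$.

**Gradients are safe.** A bounded gradient field has a Lipschitz potential, which we use in place of $L_{\rm AVG}$ in (3). Then $\Psi$ is coercive. By (4), the trajectory is bounded and $F-f_*$ is integrable along it. This gap is also Lipschitz in $t$, so it tends to zero.

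**The case $\alpha\Lambda<1$ is safe.** Let $G=\nabla f(h(\bar w))$ and $\mu=\min\{1,1-\alpha\Lambda\}$. Then $\dot F\le-\mu\|G\|^2$, so $F$ is nonincreasing and $\int_0^\infty\|G\|^2dt<\infty$. By convexity,
$$\frac d{dt}\tfrac12\|\bar w-u^*\|^2\le-(F-f_*)+\alpha\|V\|_\infty\|G\|.$$
Integrating and applying Cauchy–Schwarz gives $t\,\big(F(\bar w(t))-f_*\big)=O(1+\sqrt t)$.

**The remaining maps are not safe.** Suppose $\alpha\Lambda>1$ and $V$ is not a gradient. We embed an oscillator of van der Pol type in the dynamics.

*Step 1: a point.* The symmetric part of $I-\alpha DV$ has a negative eigenvalue on a nonempty open set. Its antisymmetric part is analytic and, by the Poincaré lemma, not identically zero. So it is nonzero at some point $w_\circ$ of that set. Call the two parts at this point $P_s$ and $P_a$. Put $\bar w_\circ=(w_\circ,0,0)$ and $P=Dh(\bar w_\circ)=(P_s+P_a)\oplus I_2$.

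*Step 2: a plane.* An open cone cannot lie in $\ker P_a$. So we can choose $x$ with $x^\top P_sx=-1$ and $P_ax\ne0$, and then $y$ with $y^\top P_ax=1$. For $0<\tau<1$, let
$$X_1=\Big(y,\ -\frac{y^\top P_sx}\tau,\ \sqrt{1+|y^\top P_sy|}\Big),\qquad X_2=(x,\tau,0).$$
These vectors are orthogonal for the form $P_s\oplus I_2$. The form has a value $\ell\ge1$ on $X_1$, which stays bounded as $\tau\to1$, and the value $-(1-\tau^2)$ on $X_2$. Let $X$ have columns $X_1/\sqrt\ell$ and $X_2/\sqrt{1-\tau^2}$. Then
$$Q:=X^\top PX=\begin{pmatrix}1&\omega\\-\omega&-1\end{pmatrix},\qquad\omega=\frac1{\sqrt{\ell(1-\tau^2)}}.$$
Choose $\tau$ so that $\omega>1$. Then $\det Q>0$, and $X$ has rank two.

*Step 3: a trapping annulus.* Define the strongly convex function and planar field
$$\varphi(v)=\tfrac12v_1^2+\tfrac14v_2^2+\log\cosh v_2,\qquad W(\zeta)=-\nabla\varphi(Q\zeta).$$
The matrix $DW(0)=-\operatorname{diag}(1,\frac32)Q$ has trace $\frac12$ and positive determinant. Both its eigenvalues therefore have positive real part. On the other hand, $W(\zeta)=-\operatorname{diag}(1,\frac12)Q\zeta+O(1)$, and this matrix has trace $-\frac12$ and positive determinant. Both its eigenvalues have negative real part.

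Lyapunov's matrix theorem now gives positive definite quadratic forms $q_0,q_\infty$ such that $\langle\nabla q_0,W\rangle>0$ on a small level ellipse of $q_0$, and $\langle\nabla q_\infty,W\rangle<0$ on a large level ellipse of $q_\infty$. Let $\mathcal A$ be the closed annulus between the two ellipses.

The strict inequalities persist on neighborhoods of the ellipses for every field uniformly close to $W$. So $\mathcal A$ is forward invariant for such a field. It is also invariant for sufficiently small Euler steps: a step near an ellipse changes the corresponding form in the required direction, and any other step is too short to reach the boundary.

*Step 4: the outer loss.* For small $\rho>0$, put
$$f(u)=\rho^2\varphi\big(X^\top(u-h(\bar w_\circ))/\rho\big).$$
This function is convex with a Lipschitz gradient, and $f_*=\min F=F(\bar w_\circ)=0$. Write
$$\bar w=\bar w_\circ+\rho X\zeta+\rho^2\nu,\qquad\nu\perp\operatorname{range}X,\quad\|\nu\|<1.$$
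Under (2), $\nu$ is constant and
$$\dot\zeta=-\nabla\varphi\big(Q\zeta+o(1)\big)\qquad(\rho\to0),$$
uniformly for bounded $\zeta$ and $\|\nu\|<1$. Fix $\rho$ small enough. By Step 3, the flow and its small-step discretizations keep $\zeta$ in $\mathcal A$. There $F=\rho^2\varphi(Q\zeta+o(1))$ is bounded below by a positive constant. The initial points with $\zeta\in\operatorname{int}\mathcal A$ and $\|\nu\|<1$ form the required open set. ∎

*Proof of Corollary 2.* We omit the coordinates $a,b$. The case $k=1$ follows from Theorem 3, whose gradient case uses no condition on $\Lambda$. For $k\ge2$, the field $V=(\mathrm{id}-h^k)/\alpha$ is bounded and analytic. It suffices to show that $h^k$ is neither monotone nor a gradient.

*It is not monotone.* The coercive function $\frac12\|w-h(0)\|^2-\alpha L_{\rm AVG}(w)$ has a critical point at $0$, where its Hessian has the eigenvalue $1-\alpha L<0$. Any minimizer $w'$ is thus nonzero and satisfies $h(w')=h(0)$. The analytic function $t\mapsto\langle w',h^k(tw')\rangle$ is unbounded and takes equal values at $0$ and $1$. Its derivative must be negative somewhere, so $\alpha\Lambda>1$.

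*It is almost never a gradient.* Let $H_j=\nabla^2L_{\rm AVG}(h^j(w))$ and $H=H_0$. Let $H'$ be the derivative of the Hessian at $w$ in the direction $\nabla L_{\rm AVG}(w)$. As $\alpha\to0$, we have $H_j=H-j\alpha H'+O(\alpha^2)$. Expanding $Dh^k=(I-\alpha H_{k-1})\cdots(I-\alpha H_0)$ gives
$$Dh^k-(Dh^k)^\top=\alpha^2\sum_{i<j}[H_j,H_i]+O(\alpha^4)=\alpha^3\binom{k+1}3[H,H']+O(\alpha^4).$$

Take $y_1x_1=e_1$, $y_2x_2=e_1+e_2$, all other features zero, and $w=e_2$. Then $H$ is a positive combination of $x_1x_1^\top$ and $x_2x_2^\top$. The third derivative of the logistic loss vanishes only at $0$, and $\langle y_2x_2,\nabla L_{\rm AVG}(w)\rangle<0$. Hence $H'$ is a nonzero multiple of $x_2x_2^\top$, and $[H,H']\ne0$.

Scaling the features by $r$ and $w$ by $1/r$ affects $Dh^k$ exactly as replacing $\alpha$ by $r^2\alpha$ does. So for the given $\alpha$, the antisymmetric part of $Dh^k(w)$ is an analytic function of $(x_1,\dots,x_n,w)$ that is not identically zero. Its zero set has measure zero. By Fubini's theorem and a countable union over $k$, for almost every choice of features no $h^k$ with $k\ge2$ is a gradient. ∎
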